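# Universal Dynamical Lottery Tickets in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How narrow can a network be if it must learn every task in the same way as a given wide one? We study this question for deep multilayer perceptrons with smooth activations, Gaussian initialization and feature-learning ($\mu$P) scaling. Fix the depth, the input dimension $d$ and the number of gradient steps. We prove that, with probability $1-\varepsilon$, a network of any width $n$ can be compressed at initialization, without data, to width $\varepsilon^{-o(1)}$. The outputs of the two networks then stay within $\varepsilon$ throughout training, simultaneously for all datasets, batch sizes, smooth losses and bounded learning rates. This establishes the dynamical lottery ticket hypothesis for deep networks in this regime. The polylogarithmic width known for one hidden layer does not extend: at accuracy $n^{-2}$, two hidden layers already require width $\exp((\log n)^{d/(d+1)-o(1)})$. Polylogarithmic width is recovered if the task is known in advance.

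## 1 Introduction

Large networks contain small ones that can be trained in isolation to the same accuracy (Frankle and Carbin, 2019), and the same small network often works on several datasets (Morcos et al., 2019). These findings suggest that most of the width is redundant before any data has been seen.

The dynamical lottery ticket hypothesis (DLTH) of Wang et al. (2026a) makes this precise. Given a wide network at initialization, is there a narrow one that follows the same trajectory, *whatever the two are later trained on*? How narrow can it be?

For one hidden layer, each neuron is a point in a space of fixed dimension. Wang et al. (2026a) match moments of these points and obtain polylogarithmic width, assuming that the training map is analytic. They leave the deep case and its scaling open. Wang et al. (2026b) compress the function computed by a fixed deep network, and note that their method does not give the DLTH. The difficulty is that a neuron in a deep network has order $n$ random weights, which the forward and backward passes reuse at every step.

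We prove the deep DLTH for any fixed number $T$ of steps, the regime in which the feature-learning limit is usually defined (Yang and Hu, 2021). Let $f_t$ be the output of the wide network after $t$ steps. For every $\kappa>0$, its initial weights alone determine a network $\tilde f$ with

$$\sup_{\text{tasks}}\ \max_{t\le T}\ \sup_x|\tilde f_t(x)-f_t(x)|\le\varepsilon,\qquad \operatorname{width}(\tilde f)\le C_\kappa\,\varepsilon^{-\kappa}. \tag{1}$$

The constant depends neither on $n$ nor on the amount of data. By comparison, a freshly sampled network of width $m$ fluctuates at order $m^{-1/2}$ (Bordelon and Pehlevan, 2023). Eq. (1) beats every power law. It also holds for $\varepsilon\ll n^{-1/2}$, where the narrow network must reproduce the fluctuations of the particular initialization.

A lower bound shows that depth changes the answer. For tanh networks with two hidden layers, the smallest possible width $m$ at accuracy $n^{-2}$ satisfies

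$$\exp\!\big((\log n)^{\frac d{d+1}-o(1)}\big)\ \le\ m\ \le\ \exp\!\big(o(\log n)\big). \tag{2}$$

In words:

> *Over a fixed number of steps, everything a wide deep network can learn is reproduced by one network of subpolynomial width, and polylogarithmic width is not enough.*

The result has three parts.

- **Feature compression (Theorem 1).** All forward and backward signals, over all training runs, lie close to one subspace of subpolynomial dimension.
- **Tickets (Proposition 2 and Theorem 3).** Such a subspace yields a narrow network with the same gradient dynamics.
- **A lower bound (Theorem 4).** It holds for narrow networks with arbitrary real weights.

Section 2 states the problem and Section 3 reviews earlier work. Section 4 explains feature compression. Section 5 builds the narrow network and states the main theorems, and Section 6 discusses their limits. Complete proofs are in the appendices.

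## 2 Problem setup

A *weighted network* has $L$ hidden layers, each indexed by a finite set $S$ carrying positive weights $\pi_i$ that sum to one. Its width is $|S|$. Write $\langle u,v\rangle=\sum_i\pi_iu_iv_i$, and let $W^*$ be the adjoint for this inner product. For $x\in X=[-1,1]^d$,

$$z^{(1)}=Ux+b^{(1)},\quad z^{(\ell)}=W^{(\ell)}h^{(\ell-1)}+b^{(\ell)},\quad h^{(\ell)}=\sigma(z^{(\ell)}),\quad f=\langle a,h^{(L)}\rangle .$$

The backward signals are $\delta^{(L)}=\sigma'(z^{(L)})\odot a$ and $\delta^{(\ell)}=\sigma'(z^{(\ell)})\odot W^{(\ell+1)*}\delta^{(\ell+1)}$.

Given a batch $(x_k,y_k)_{k\le B}$ and a loss $\mathcal L$, let $\nu$ be the signed measure with mass $-B^{-1}\partial_f\mathcal L(f(x_k),y_k)$ at $x_k$. One gradient step adds

$$\Delta W^{(\ell)}=\eta\!\int\!\delta^{(\ell)}\langle h^{(\ell-1)},\cdot\rangle\,d\nu,\quad \Delta b^{(\ell)}=\eta\!\int\!\delta^{(\ell)}d\nu,\quad \Delta U=\eta\!\int\!\delta^{(1)}x^\top d\nu,\quad \Delta a=\eta\!\int\! h^{(L)}d\nu. \tag{3}$$

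Each parameter group may have its own learning rate $\eta$. For uniform $\pi$ this is SGD in the maximal update parametrization. For general $\pi$ it is SGD with fixed learning-rate multipliers: $\pi_j/\pi_i$ for $W_{ij}$, and $1/\pi_i$ for the other parameters of neuron $i$. This extends the compressed dynamics of Wang et al. (2026a).

Call a smooth function on $\mathbb R^q$ *tame* if, for some $C$, its derivatives of each order $k\ge1$ are bounded by $(Ck)^{Ck}$.

**Assumption 1 (Activation).** $\sigma$ is tame.

By Cauchy's inequality, this holds if $\sigma'$ is holomorphic and bounded on a strip around $\mathbb R$. It covers tanh, sigmoid, softplus, SiLU and GELU, but not ReLU.

**Assumption 2 (Initialization).** The wide network has $S=[n]$ and uniform $\pi$. Its parameters are independent centered Gaussians, with variance $1/n$ in each $W^{(\ell)}$ and variance $1$ in $U$, $b^{(\ell)}$ and $a$.

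**Assumption 3 (Tasks).** Fix $T$ and $A\ge1$. For each of $T$ steps, a *task* specifies a finite batch of any size with inputs in $X$, learning rates in $[0,A]$, and a loss. The derivative $\partial_f\mathcal L(f,y)$ is $A$-Lipschitz in $f$ and has absolute value at most $A$ at $f=0$.

A weighted network $\tilde f$ with the same depth and activation is an *$\varepsilon$-ticket* for a task if $\sup_X|\tilde f_t-f_t|\le\varepsilon$ for all $t\le T$. Each network is trained by (3), using its own predictions. The ticket is *universal* if it works for every task.

## 3 Related works

**Compression theory.** The closest works are the two discussed above. Wang et al. (2026a) introduced the DLTH and the use of positive cubature to prove it. Wang et al. (2026b) showed that a low-dimensional input confines a wide hidden layer to a small space of functions. We extend this observation from the input to the entire training data, which has unbounded dimension. El Cheairi et al. (2025) give guarantees for pruning wide networks after training.

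**Lottery tickets.** Malach et al. (2020) show that a large random network can be pruned to approximate a given target without training. Burkholz et al. (2022) construct subnetworks that serve many tasks once a final linear map is fitted. These results concern representable functions. Our ticket must reproduce the trajectory of the wide network while all layers are trained.

**Infinite-width limits.** Tensor programs (Yang and Hu, 2021) and dynamical mean-field theory (Bordelon and Pehlevan, 2022) describe a neuron by a scalar process driven by Gaussian fields. A recent preprint (arXiv:2612.28452) gives quantitative couplings for a fixed horizon and given batches. Our instruction set is a variant of tensor programs. Lemma 5 is a cavity argument of a known type; see Bao et al. (2023). We prove it here because we need constants independent of the batch size and one coupling for all tasks.

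**Parametric approximation.** Cohen and DeVore (2016) show that holomorphic maps nearly preserve the decay of Kolmogorov widths. Lemma 7 adapts the Hermite estimates of Bachmayr et al. (2017). Combining a subspace projection with positive cubature is a standard idea in model reduction (Hernández et al., 2017).

## 4 Proof idea for compressing the features

**Training as a program.** The data, the loss and the learning rates enter (3) only through the measures $\eta\nu$. We first treat these as free parameters. Let $\mu=(\mu_j)$ be a fixed number of finitely supported signed measures on $X$, each of total variation at most $A_*$. Put $\theta=(x,\mu)$.

Let $\mathcal W$ consist of finitely many independent matrices with i.i.d. $N(0,1/n)$ entries, together with their transposes. A *program* is a finite list of *lines* $v(\theta)\in\mathbb R^n$, the first being the all-ones vector $\mathbf 1$. Suppressing $\mu$, each line is built from earlier lines $u,u_1,u_2,\dots$ in one of five ways.

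- **(P1)** $v$ is $\mathbf 1$, $x_j\mathbf 1$, or an independent standard Gaussian vector not depending on $\theta$.
- **(P2)** $v(x)=Wu(x)$ with $W\in\mathcal W$.
- **(P3)** $v(x)=\varphi(u_1(x),\dots,u_q(x))$ coordinatewise. Here $\varphi$ is tame, or $\varphi(s,t)=\psi(s)t$ with $\psi$ bounded and tame.
- **(P4)** $v(x)=\langle u_1(x),u_2(x)\rangle\,u_3(x)$.
- **(P5)** $v(x)=\int\langle u_1(x),u_2(x')\rangle\,u_3(x')\,\mu_j(dx')$.

Training is a program, with one measure for each step and parameter group. Indeed,

$$W_t^{(\ell)}u(x)=W_0^{(\ell)}u(x)+\sum_{s<t}\int\langle u(x),h_s^{(\ell-1)}(x')\rangle\,\delta_s^{(\ell)}(x')\,\mu_{s,\ell}(dx'),$$

and the adjoint has the same form. The updates of $a$, $b^{(\ell)}$ and $Ux$ use (P5) with $u_1,u_2\in\{\mathbf 1,x_j\mathbf 1\}$. Both $U_0x$ and the output $f_t(x)\mathbf 1$ use (P4). The number of lines depends only on $d,L,T$.

**A common subspace.** An *$(N,\tau)$-skeleton* consists of a set $\mathcal G\subseteq[n]$ and a space $V\subseteq\mathbb R^{\mathcal G}$ of dimension at most $N$ such that, for every line $v$ and every $\theta$,

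$$\frac1n\sum_{i\notin\mathcal G}v_i^2\le\tau^2,\qquad \|v|_{\mathcal G}\|_\infty\le N,\qquad \operatorname{dist}_\infty(v|_{\mathcal G},V)\le\tau. \tag{4}$$

We always take $N\ge2$ and $\tau\le1/2$.

**Expansion in the randomness of one neuron.** Up to an error $n^{-c}$, a neuron is a smooth function of the Gaussian fields that it receives. Suppose the earlier lines have rapidly decaying coordinates in one basis. Then these fields, for all $\theta$ at once, are rapidly converging series in independent Gaussians. A smooth function of such series has rapidly decaying Hermite coefficients. This provides the basis for the next line and closes an induction.

**Going below the finite-width fluctuations.** That argument stops at accuracy $n^{-c}$. To continue, we Taylor-expand each nonlinearity around the Gaussian approximation. Accuracy $n^{-K}$ needs only a bounded expansion order, and a bounded number of products preserves dimension $n^{o(1)}$.

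**Theorem 1 (Feature compression).** *Fix a program, $A_*$ and $\kappa,K>0$. There is $C$ such that, for all $n\ge C$ and $\tau\in[n^{-K},1/2]$, with probability at least $1-C\tau$ the program has an $(N,\tau)$-skeleton with $N\le C\tau^{-\kappa}$.*

## 5 Compressing the training dynamics

A narrow network must reproduce coordinatewise maps, inner products, matrices and their adjoints. Restricting to a subset of neurons preserves coordinatewise maps. The following construction takes care of the rest.

**Construction.** Start from a skeleton, and extend the vectors of $V$ by zero outside $\mathcal G$.

1. By Carathéodory's theorem, choose $S\subseteq\mathcal G$ with $|S|\le N^2+1$ and positive probability weights $\pi$ such that $\sum_{i\in S}\pi_iu_iv_i=|\mathcal G|^{-1}\sum_{i\in\mathcal G}u_iv_i$ for all $u,v\in V$. Restriction $\iota:V\to L^2(\pi)$ is then a multiple of an isometry.
2. Restrict the initial vectors to $S$.
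3. Let $\Pi$ and $\tilde\Pi$ be the orthogonal projections onto $V$ and $\iota V$. Replace each $W\in\mathcal W$ by $\tilde W=\iota\,\Pi\,W\,\iota^{-1}\tilde\Pi$.

Step 3 sends $W^\top$ to $\tilde W^*$ and does not increase operator norms. Hence the compressed training program is exactly the training of a weighted network.

**Proposition 2 (Compression error).** *Suppose $\|W\|\le3$ for all $W\in\mathcal W$, and (4) holds for a given $\mu$ and all $x$. Run the compressed program with measures $\tilde\mu$ of total variation at most $2A_*$. Every line satisfies*

$$\sup_x\big\|\tilde v(x,\tilde\mu)-v(x,\mu)|_S\big\|_{L^2(\pi)}\le N^{C}\Big(\tau+\max_j\|\tilde\mu_j-\mu_j\|_{\rm TV}\Big).$$

*The maximum is over the measures used up to that line, and $C$ depends only on the program and $A_*$.*

**Theorem 3 (Deep dynamical lottery tickets).** *Fix $d,L,T,A,\sigma$ under Assumptions 1–3.*

*(a) For every $\kappa>0$ there is $C$ such that, for all $n$ and $\varepsilon\in(0,1/2)$, with probability at least $1-\varepsilon$ the network has a universal $\varepsilon$-ticket of width at most $C\varepsilon^{-\kappa}$.*

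*(b) There is $C$ such that, with probability at least $1-C/n$, every task has, for every $\varepsilon\in(0,1/2)$, an $\varepsilon$-ticket of width at most $C\log^C(n/\varepsilon)$.*

*In both cases the retained neurons keep their original input weights, biases and output weights.*

The width in (b) cannot be achieved universally.

**Theorem 4 (Lower bound).** *Let $\sigma=\tanh$, $L=2$ and $T\ge1$. There is $c=c(d)>0$ such that, with probability tending to one as $n\to\infty$, every universal $n^{-2}$-ticket has width at least*

$$\exp\!\Big(c\,\big(\log n/\log\log n\big)^{d/(d+1)}\Big).$$

The reason is that a second-layer neuron carries a random function of $x$. One gradient step on a batch probes the joint distribution of this function at all the batch points. Different batches reveal exponentially many independent statistics of the initialization, and a universal ticket must store them all. The proof needs only one step, a linear loss, and updates to the second-layer biases.

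## 6 Discussion and outlook

Theorems 3 and 4 place the universal ticket width strictly between polylogarithmic and polynomial. Since $d/(d+1)\to1$, no bound $\exp(C\log^\beta(1/\varepsilon))$ with $\beta<1$ holds in all input dimensions. The theorems also extend the improved scaling laws of Wang et al. (2026a) to deep networks. If width $n$ gives excess test loss $O(n^{-\alpha})$ for a Lipschitz test loss, then tickets achieve the same at width $n^{o(1)}$.

These are existence results. The constants grow quickly with $d$, $L$ and $T$, and we give no efficient algorithm. As in Wang et al. (2026b), the connections between retained neurons are recomputed, so the ticket is more than a mask. Three questions remain open.

1. *The exact rate.* For fixed $d$, the two sides of (2) do not match.
2. *Long training.* Our bounds are not uniform as the learning rate tends to zero and the number of steps grows.
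3. *Other models.* Theorem 1 and Proposition 2 apply to every program, including those with residual connections, momentum or weight decay. They do not cover ReLU, or entrywise adaptive updates of the hidden matrices.

## References

- M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.
- M. Bachmayr, A. Cohen, R. DeVore and G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. *ESAIM: M2AN*, 2017.
- Z. Bao, Q. Han and X. Xu. A leave-one-out approach to approximate message passing. Preprint, 2023.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- B. Bordelon and C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. arXiv:2205.09653, 2022.
- B. Bordelon and C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. arXiv:2304.03408, 2023.
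- R. Burkholz, N. Laha, R. Mukherjee and A. Gotovos. On the existence of universal lottery tickets. ICLR, 2022.
- A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.*, 2016.
- H. El Cheairi, D. Gamarnik and R. Mazumder. Theoretical compression bounds for wide multilayer perceptrons. arXiv:2512.06288, 2025.
- J. Frankle and M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. ICLR, 2019.
- J. A. Hernández, M. A. Caicedo and A. Ferrer. Dimensional hyper-reduction of nonlinear finite element models via empirical cubature. *Comput. Methods Appl. Mech. Engrg.*, 2017.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. ICML, 2020.
- *Maximal-update limits of neural networks: operator representations, sample path regularity and uniform coupling bounds.* arXiv:2612.28452, 2026.
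- A. Morcos, H. Yu, M. Paganini and Y. Tian. One ticket to win them all. NeurIPS, 2019.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
- H.-Y. Wang, D. Luo, T. Poggio, I. L. Chuang and L. Ziyin. A universal compression theory for lottery ticket hypothesis and neural scaling laws. ICLR, 2026a. arXiv:2510.00504.
- H.-Y. Wang, M. Wang and L. Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026b.
- G. Yang and E. J. Hu. Feature learning in infinite-width neural networks. ICML, 2021.

## A Notations

**Norms and constants.** We write $|\cdot|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $\|Y\|_p$ for the $L^p$ norm of a random variable. Constants $C,c>0$ may change from line to line. They never depend on $n$, $\theta$ or the neuron index. We assume $n$ is large. A sequence $w$ is *rapid* if $0\le w_j\le C_sj^{-s}$ for every $s$.

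**Coordinate maps.** Every map in (P3) has linear growth and satisfies

$$|\varphi(\tilde s)-\varphi(s)|\le C(1+\|s\|_\infty)\,|\tilde s-s| \tag{5}$$

for all $s,\tilde s$. For all $k\ge0$ it also satisfies

$$|D^k\varphi(s)[e_1,\dots,e_k]|\le\big(C(k+1)(1+\|s\|_\infty)\big)^{C(k+1)}\prod_j\|e_j\|_\infty . \tag{6}$$

Property (6) is preserved, with a new constant, by composition with a function of boundedly many arguments that satisfies (6). Indeed, Faà di Bruno's formula has at most $k^k$ terms, and the blocks $I$ of a partition of $[k]$ satisfy $\sum(|I|+1)\le2k$.

**Domination.** Write $Y\prec\alpha$, or $Y=O_\prec(\alpha)$, if $\|Y\|_p\le(p\log n)^C\alpha$ for all $p\ge2$. This relation is multiplicative. It is preserved by deterministic linear combinations of bounded $\ell_1$ norm and by maxima over $n$ indices. By Markov's inequality, the maximum of $e^p$ such variables is at most $e^2(p\log n)^C\alpha$, except with probability $e^{-p}$.

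**Standard facts.**

- **(F1)** A smooth function of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_p\le C\sqrt p\,\||\nabla F|\|_p$ (Pisier, 1986). In particular, let $r,r'$ be independent $N(0,I/n)$ vectors of dimension at most $n$, independent of a matrix $M$ with $\|M\|\prec1$. Then $r\cdot Mr-n^{-1}\operatorname{tr}M\prec n^{-1/2}$ and $r\cdot Mr'\prec n^{-1/2}$.
- **(F2)** Each $W\in\mathcal W$ has $\|\|W\|\|_p\le C\sqrt p$. Except with probability $Ce^{-cn}$, all these matrices have norm at most $3$ and all Gaussian initial vectors have $|g|\le2\sqrt n$.
- **(F3)** Positive semidefinite matrices satisfy $\|M^{1/2}-M'^{1/2}\|\le\|M-M'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).
- **(F4)** For $B\ge2$ and $\tau\le1/4$, a map in (P3) is within $\tau$ on $[-B,B]^q$ of a polynomial of degree $(B\log(1/\tau))^C$. To see this, substitute $s_j=B\cos t_j$. The $k$-th derivatives in $t$ are at most $(Bk)^{Ck}$, so the Chebyshev tail beyond degree $D$ is at most $(Bk)^{Ck}D^{q-k}$. Take $k=q+\lceil\log(1/\tau)\rceil$.

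## B Formal theory on a single neuron

### B.1 Removing one neuron

Fix $i\in[n]$. The *cavity program* deletes coordinate $i$ of the initial vectors, and row and column $i$ of the matrices. It keeps the factor $1/n$ in inner products. We mark its objects by $\circ$. The vector $v_{-i}$ is the original line with coordinate $i$ deleted.

For $W\in\mathcal W$, let $r_W$ be row $i$ of $W$ without its diagonal entry. Let $g_i$ collect the $i$-th coordinates of the Gaussian initial vectors. The vectors $r_W$, the vector $g_i$ and the cavity program are mutually independent.

A *word* is a product of boundedly many matrices, each of one of the forms

$$W^\circ,\qquad \operatorname{diag}\big(\partial_j\varphi(u_1^\circ(x'),\dots,u_q^\circ(x'))\big),\qquad \langle u_1^\circ(x'),u_2^\circ(x'')\rangle I .$$

**Lemma 5 (Cavity expansion).** *Every line $v$ has the following properties.*

*(a) $\|v\|_\infty+\|v^\circ\|_\infty\prec1$, and each coordinate of $v$ and $v^\circ$ has $L^p$ norm at most $C_p$.*

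*(b) There is a finite expansion*

$$v(x)_{-i}=v^\circ(x)+\sum_kc_k\,u_k(x_k)_i\,M_k\,r_{W_k}+\mathrm{rem},\qquad|\mathrm{rem}|\prec n^{-1/2}.$$

*The $u_k$ are earlier lines, the $M_k$ are words in earlier lines, and $\sum|c_k|\le C$. The coefficients and the choice of terms are deterministic and independent of $i$.*

*(c) The Jacobian of $v^\circ$ with respect to the underlying standard Gaussians has operator norm $O_\prec(1)$.*

*(d) If $v=Wu$, then*

$$v(x)_i=r_W\cdot u^\circ(x)+\sum_kc_k'\,u_k(x_k)_i+O_\prec(n^{-1/2}). \tag{7}$$

*Here the $u_k$ are earlier lines, and the $c_k'$ are deterministic and independent of $i$, with $\sum|c_k'|\le C$.*

*Proof.* We use induction over the lines. We first draw two consequences for lines already treated. When two lines appear together, they may have different parameters $\theta$.

By (a), every word has $\|M\|\prec1$. For a cavity-measurable vector $y$, the variable $y\cdot Mr_W$ is conditionally Gaussian with standard deviation at most $\|M\||y|/\sqrt n$. Apply this in (b), with $y$ a coordinate vector or $y=u^\circ$. We obtain

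$$\|v_{-i}-v^\circ\|_\infty\prec n^{-1/2},\qquad \langle u,v\rangle-\langle u^\circ,v^\circ\rangle\prec n^{-1}. \tag{8}$$

By (a) and (c), the gradient of $\langle u^\circ,v^\circ\rangle$ is $O_\prec(n^{-1/2})$. The derivative of each factor of a word in a unit direction has Frobenius norm $O_\prec(1)$, uniformly in the direction. So the gradient of $n^{-1}\operatorname{tr}M$ is also $O_\prec(n^{-1/2})$. By (F1),

$$\langle u^\circ,v^\circ\rangle-\mathbb E\langle u^\circ,v^\circ\rangle\prec n^{-1/2},\qquad n^{-1}(\operatorname{tr}M-\mathbb E\operatorname{tr}M)\prec n^{-1/2}. \tag{9}$$

Both $\mathbb E\langle u^\circ,v^\circ\rangle$ and $n^{-1}\mathbb E\operatorname{tr}M$ are bounded by a constant. For a word of length $q$, Hölder's inequality for Schatten norms bounds $n^{-1}|\operatorname{tr}M|$ by a product of operator norms $\|W^\circ\|$, absolute inner products, and normalized $\ell_q$ norms of the diagonal factors. All of these have bounded moments by (a) and (F2).

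Now consider the next line. Case (P1) is immediate.

In case (P3), expand $\varphi$ to first order at the cavity values. By (8), the remainder has entries $O_\prec(n^{-1})$, hence Euclidean norm $O_\prec(n^{-1/2})$. The linear term adds a diagonal factor to each word. This proves (b).

In cases (P4) and (P5), replacing the inner product by its cavity value costs $O_\prec(n^{-1}\sqrt n)$, by (8). The remaining term adds a scalar factor to each word. In (P5), the sum of the absolute coefficients grows by at most $A_*$. This again proves (b). In all three cases, (a) follows from Hölder's inequality.

In case (P2),

$$v_{-i}=W^\circ u_{-i}+u_i\,r_{W^\top},\qquad v_i=W_{ii}u_i+r_W\cdot u_{-i}.$$

The first identity gives (b). Insert the expansion of $u$ into the second, and use (F1) and (9). This gives (7), with

$$c_k'=c_k\,\mathbf 1_{\{W_k=W\}}\;n^{-1}\mathbb E\operatorname{tr}M_k .$$

The first term of (7) is conditionally Gaussian with variance $\langle u^\circ,u^\circ\rangle$. Hence $v_i\prec1$ and $\|v_i\|_p\le C_p$. This holds for every $i$, and (b) transfers both bounds to $v^\circ$, as in (8).

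Finally, (c) follows from the chain rule. For $W=G/\sqrt n$, the differential of $W^\circ u^\circ$ is $n^{-1/2}dG^\circ u^\circ+W^\circ du^\circ$. In (P3), the differential is multiplied by diagonal matrices of norm $O_\prec(1)$. In (P4) and (P5), a scalar gradient of size $O_\prec(n^{-1/2})$ multiplies a vector of length $O_\prec(\sqrt n)$. ∎

### B.2 The scalar program

Fix $\mu$. For each line $m$ of type (P2), write $m=W_mu_m$ and introduce real variables $\xi_m(x')$. Define a scalar program with inputs $(g,\xi)$ as follows.

- Keep (P1) and (P3), with $g$ in place of the Gaussian vectors.
- In (P4) and (P5), replace each inner product by its expectation in the original program.
- Replace line $m$ by $\xi_m(x)+\sum_kc_k'u_k(x_k)$, with the coefficients of (7).

Let $\Psi_{v,\theta}(g,\xi)$ be the resulting value of line $v$. It depends on finitely many variables.

**Lemma 6 (Regularity and stability).** *The functions $\Psi_{v,\theta}$ satisfy (6) with a constant independent of $n$ and $\theta$. Suppose that random variables $\xi_m(\theta)$ satisfy $\xi_m(\theta)-r_{W_m}\cdot u_m^\circ(\theta)\prec n^{-c}$ for all lines $m$ up to $v$, where $c\le1/2$. Then*

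$$v(\theta)_i-\Psi_{v,\theta}(g_i,\xi)\prec n^{-c}.$$

*Proof.* Each scalar instruction is a map from (P3) or a linear combination of bounded $\ell_1$ norm. Both preserve (6). The second claim follows line by line. Use (7) for (P2), use (5) and Lemma 5(a) for (P3), and use (8) and (9) for (P4) and (P5). ∎

### B.3 Hermite expansion

Let $\gamma=(\gamma_j)_{j\ge1}$ be independent standard Gaussians, and let $w$ be rapid. Let $\mathcal F(w,C)$ be the set of all random variables $\Psi(\sum_j\gamma_je_j)$, where $\Psi$ satisfies (6) with constant $C$ and $\|e_j\|_\infty\le w_j$. The number of arguments of $\Psi$ is finite but unrestricted.

**Lemma 7 (A common basis).** *There are an orthonormal sequence $H_j(\gamma)$ and a rapid sequence $w'$, depending only on $w$ and $C$, such that every $F\in\mathcal F(w,C)$ has an expansion $F=\sum_j\hat F_jH_j$ with $|\hat F_j|\le w_j'$. Moreover, almost surely,*

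$$|F|\le B,\qquad\Big|F-\sum_{j\le N}\hat F_jH_j\Big|\le\Delta_N. \tag{10}$$

*The variables $B$ and $\Delta_N$ do not depend on $F$. They satisfy $\|B\|_p\le C_p$ and $\|\Delta_N\|_2\le C_sN^{-s}$ for all $p,s$.*

*Proof.* The variable $R=1+\sum_jw_j|\gamma_j|$ has $\|R\|_p\le C\sqrt p$. Take $B=(CR)^C$. For a multi-index $\beta$ of order $k\ge1$, (6) gives

$$\|\partial_\gamma^\beta F\|_2\le(Ck)^{Ck}\prod_jw_j^{\beta_j}.$$

Since $\sum_j(2j^2)^{-1}<1$, the multinomial theorem gives

$$k^k\le e^kk!\le\beta!\prod_j(2ej^2)^{\beta_j}.$$

Fix an integer $s\ge1$. If all $\beta_j\le s$, these bounds and the rapid decay of $w$ yield

$$\|\partial_\gamma^\beta F\|_2\le\prod_j(C_sj^Cw_j)^{\beta_j}\le\prod_{j:\beta_j>0}C_s'j^{-s}.$$

Let $H_\alpha$ be a normalized Hermite polynomial, and put $\beta_j=\min(\alpha_j,s)$. Gaussian integration by parts gives

$$|\mathbb EFH_\alpha|\le\sqrt{(\alpha-\beta)!/\alpha!}\;\|\partial_\gamma^\beta F\|_2 .$$

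Also $\alpha_j!/(\alpha_j-\beta_j)!\ge(\alpha_j/s)^s$. Thus $\omega_\alpha=\sup_F|\mathbb EFH_\alpha|$ satisfies

$$\omega_\alpha\le C\prod_{j:\alpha_j>0}C_sj^{-s}\alpha_j^{-s/2},\qquad \sum_\alpha\omega_\alpha^{4/s}\le C_s\prod_j\big(1+C_sj^{-4}\big)<\infty .$$

Since $s$ is arbitrary, the decreasing rearrangement $w'$ of $(\omega_\alpha)$ is rapid. Order the polynomials accordingly and set $\Delta_N=\sum_{j>N}w_j'|H_j|$. ∎

### B.4 One coupling for all tasks

**Proposition 8.** *There are $c>0$, a rapid sequence $w$ and a constant $C$, all independent of $n$, with the following property. One can choose functions $\bar v_\theta\in\mathcal F(w,C)$ and, on an extended probability space, standard Gaussian sequences $\gamma^{(1)},\dots,\gamma^{(n)}$ such that*

$$v(\theta)_i-\bar v_\theta(\gamma^{(i)})\prec n^{-c}$$

*for all $v,\theta,i$. The sequences do not depend on $\theta$, and they need not be independent of one another.*

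*Proof.* The statement is trivial for the first line. Assume it for the lines before $v$, with exponent $c\le1/2$. We construct a new coupling for all lines up to $v$.

Below, $u$ and $u'$ denote earlier lines together with their parameters. Let $\hat u\in\ell_2$ be the coefficient sequence of $\bar u$ from Lemma 7. By (8), (9) and the induction hypothesis,

$$\langle u^\circ,u'^\circ\rangle=\hat u\cdot\hat u'+O_\prec(n^{-c}). \tag{11}$$

Put $J=\lceil n^{c/6}\rceil$ and truncate every $\hat u$ to its first $J$ coordinates. Among these truncations, choose a basis of their span whose volume is at least half the supremum. Let $u_1,\dots,u_{J'}$ be the corresponding lines, so $J'\le J$. By Cramer's rule and the rapid decay of the tails, each $u$ has coefficients $|\lambda_k|\le2$ with

$$\Big|\hat u-\sum_k\lambda_k\hat u_k\Big|\le C/n. \tag{12}$$

Fix $i$. Let $\Sigma^\circ=(\langle u_k^\circ,u_l^\circ\rangle)_{kl}$ and $\Sigma=(\hat u_k\cdot\hat u_l)_{kl}$. By (11), $\|\Sigma^\circ-\Sigma\|\prec Jn^{-c}$.

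Given the cavity program and $g_i$, the vectors $(r_W\cdot u_k^\circ)_k$, for $W\in\mathcal W$, are independent with law $N(0,\Sigma^\circ)$. Using auxiliary randomness, write them as $(\Sigma^\circ)^{1/2}\zeta_W$. Here the $\zeta_W$ are standard Gaussian and independent of each other, of $g_i$ and of the cavity program. By sampling from the conditional law, choose independent standard Gaussian sequences $\gamma_W$ with $(\hat u_k\cdot\gamma_W)_k=\Sigma^{1/2}\zeta_W$. Then

$$r_W\cdot u^\circ-\hat u\cdot\gamma_W=r_W\cdot\Big(u^\circ-\sum_k\lambda_ku_k^\circ\Big)+\lambda\cdot\big((\Sigma^\circ)^{1/2}-\Sigma^{1/2}\big)\zeta_W+\Big(\sum_k\lambda_k\hat u_k-\hat u\Big)\cdot\gamma_W .$$

The first term is $O_\prec(Jn^{-c/2})$, by (11) and (12). The second is $O_\prec(J^{3/2}n^{-c/2})$, by (F3). The third is $O_\prec(1/n)$. Their sum is $O_\prec(n^{-c/4})$.

Let $\gamma^{(i)}$ list $g_i$ and then interleave the sequences $\gamma_W$. Put $\xi_m(\theta)=\hat u_m(\theta)\cdot\gamma_{W_m}$. The coefficients of all these variables are bounded by one rapid sequence. Lemma 6 shows that the functions $\Psi(g_i,\xi)$ have the required properties, with exponent $c/4$. To realize all $i$ on one space, sample the $\gamma^{(i)}$ conditionally independently given the initialization. ∎

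## C From one neuron to the whole network

### C.1 Uniformity over tasks

**Lemma 9.** *For every $K$ there are $C$ and a deterministic set $\Theta$ of parameters, with $\log|\Theta|\le\log^Cn$, such that the following hold with probability at least $1-Cn^{-K}$.*

*(a) $\|v(\theta)\|_\infty\le\log^Cn$ for all lines and all $\theta$.*

*(b) Every $\theta$ has a representative $\theta'\in\Theta$ with $\|v(\theta)-v(\theta')\|_\infty\le1/n$ for all lines.*

*(c) For every $\mu$ and $\tau\le1/2$, each line is uniformly within $\tau$ of a vector-valued polynomial in $x$ of degree at most $\log^C(n/\tau)$.*

*Proof.* Work on the event in (F2), and assume (a) for the lines before $v$. By (5) and $\|W\|_{\infty\to\infty}\le3\sqrt n$, each instruction up to $v$ amplifies small sup-norm errors by at most $n^C$.

Replace the coordinate maps by the polynomials of (F4), with accuracy $\tau n^{-C}$. The other instructions preserve polynomial dependence on $x$ and at most triple the degree. This proves (c) up to and including $v$.

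Apply (c) with $\tau=n^{-C'}$, and let $D$ be the degree. As a function of $x'$, each integrand in (P5) is within $n^C\tau$ of a polynomial of degree $2D$. Its Chebyshev coefficients are at most $n^C$. Therefore, if the Chebyshev moments of $\mu$ and $\mu'$ agree to within $\tau$ up to degree $2D$, the lines up to $v$ differ by at most $n^C\tau$. Here $C$ is independent of $C'$ for large $n$. These lines are also $n^C$-Lipschitz in $x$.

Partition the values of $x$ and of these moments into boxes of side $\tau$, and select one parameter from each nonempty box. For large $C'$, this gives a deterministic set of size $\exp(\log^Cn)$ that satisfies (b) up to $v$. Lemma 5(a) and a union bound over this set give (a) for $v$. This completes the induction. ∎

### C.2 Proof of Theorem 1

Write $\bar v(\theta)=(\bar v_\theta(\gamma^{(i)}))_{i\le n}$. Proposition 8, Lemma 9 and a union bound give $c>0$ such that, for every $K$, with probability at least $1-Cn^{-K}$,

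$$\|v(\theta)-\bar v(\theta')\|_\infty\le n^{-c}\quad\text{for all }v,\theta. \tag{13}$$

Only finitely many representatives $\theta'$ occur, so (10) holds for all of them at once. Let $B^{(i)}$ and $\Delta_N^{(i)}$ be the variables in (10), evaluated at $\gamma^{(i)}$.

**Case 1: $\tau\ge2n^{-c}$.** Put $N=\lceil2\tau^{-\kappa}\rceil$ and

$$\mathcal G=\{i:\ \Delta_N^{(i)}\le\tau/2,\ \ B^{(i)}+1\le N\}.$$

Let $V$ be spanned by the vectors $(H_j(\gamma^{(i)}))_{i\in\mathcal G}$ for $j\le N$. The last two conditions of (4) follow from (10) and (13).

Taking $p$ and $s$ large in Lemma 7 gives $\mathbb P(i\notin\mathcal G)\le C\tau^6$. By Cauchy–Schwarz,

$$\mathbb E\,\frac1n\sum_{i\notin\mathcal G}(B^{(i)}+1)^2\le C\tau^3 .$$

Markov's inequality gives the first condition of (4), except with probability $C\tau$.

**Case 2: $n^{-K}\le\tau<2n^{-c}$.** Call a random family of vectors in $\mathbb R^n$ *thin* if the following holds for all $K',\kappa'>0$. With probability at least $1-Cn^{-K'}$, the family is bounded in sup norm by $Cn^{\kappa'}$ and lies within sup-norm distance $n^{-K'}$ of a space of dimension at most $Cn^{\kappa'}$.

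Sums and coordinatewise products of thin families are thin, since the dimensions add or multiply. For any countable subset of a class $\mathcal F(w,C)$, the vectors $(F(\gamma^{(i)}))_i$ form a thin family. This follows from (10) with $N=\lceil n^{\kappa'}\rceil$ and a union bound over $i$.

We show by induction that each family $\{v(\theta)\}_\theta$ is thin. The sup-norm bound is Lemma 9(a), so only the approximation needs proof.

Case (P1) is immediate. For (P2), apply $W$ to the approximating space, which multiplies the error by at most $3\sqrt n$. For (P4) and (P5), keep the space that approximates $u_3$, which multiplies the error by at most $\log^Cn$.

For (P3), write $u=(u_1,\dots,u_q)$. By (13) and Taylor's theorem, coordinatewise,

$$\varphi(u(\theta))=\sum_{|\alpha|<k}\frac1{\alpha!}\,\partial^\alpha\varphi(\bar u(\theta'))\,\big(u(\theta)-\bar u(\theta')\big)^\alpha+O_k(n^{1-ck}).$$

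The functions $\partial^\alpha\varphi(\bar u_{\theta'})$ belong to a class $\mathcal F(w,C_k)$, so they give a thin family. The differences $u(\theta)-\bar u(\theta')$ are thin by induction. The sum is therefore thin for every fixed $k$. Choosing $k$ with $ck>K'+2$ completes the induction.

Take $\mathcal G=[n]$, and let $V$ be the sum of the approximating spaces of all lines, with $K'=K$ and $\kappa'=c\kappa$. Then $N\le Cn^{c\kappa}\le C\tau^{-\kappa}$. ∎

### C.3 Proof of Proposition 2

Write $\|u\|_n^2=n^{-1}|u|^2$ and $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$. Applying (4) to the line $\mathbf 1$ gives $1\le n/|\mathcal G|\le1+2\tau^2$. The map $\iota$ multiplies inner products by this ratio.

For each line $u$, choose $\hat u\in V$ as in (4). Then

$$\|u-\hat u\|_n\le2\tau,\qquad\|u|_S-\iota\hat u\|_\pi\le\tau .$$

Consequently, for any two lines at any two inputs,

$$\big|\langle u|_S,u'|_S\rangle_\pi-\langle u,u'\rangle\big|\le CN^2\tau. \tag{14}$$

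If $v=Wu$, then $\tilde W\iota\hat u=\iota\Pi W\hat u$, and $\|\Pi W\hat u-\hat v\|_n\le\|W\hat u-\hat v\|_n\le8\tau$. Since $\|\tilde W\|\le3$,

$$\|\tilde W(u|_S)-v|_S\|_\pi\le C\tau. \tag{15}$$

The coordinate maps have linear growth, so all compressed lines have $\|\tilde v\|_\pi\le N^C$.

Now compare the two programs line by line. Lines (P1) agree. For (P2), use (15) and $\|\tilde W\|\le3$. For (P3), use (5) with $s$ equal to the original values, which are at most $N$ on $S$. For (P4) and (P5), use (14) and Cauchy–Schwarz. Changing the measure in (P5) adds at most $N^C\|\tilde\mu_j-\mu_j\|_{\rm TV}$. Apart from this term, each line multiplies the previous error by at most $N^C$ and adds at most $N^C\tau$. ∎

### C.4 Proof of Theorem 3

Work on the event in (F2). Each line has $\|v\|_n$ bounded in terms of the total variations of the measures used so far. The measures of step $t$ have total variation at most $A^2(1+\sup|f_t|)$, and $f_t$ uses only earlier steps. By induction, a single constant $A_*\ge1$ bounds the measures generated by the wide network on every task.

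Build the narrow network from an $(N,\tau)$-skeleton, and train both networks on the same task. Their measures at step $t$ differ in total variation by at most $A^2\sup|\tilde f_t-f_t|$. Proposition 2 and induction on $t$ give

$$\max_{t\le T}\,\sup_X|\tilde f_t-f_t|\le N^{C_0}\tau, \tag{16}$$

provided the right side is at most $A^{-2}$. This condition keeps the narrow network's measures below $2A_*$. The exponent $C_0$ depends only on $d,L,T,A,\sigma$.

**(a)** We may assume that $\varepsilon$ is smaller than a constant depending on $\kappa$. If $n\le\varepsilon^{-\kappa}$, the network is its own ticket. Otherwise $\tau=\varepsilon^2\ge n^{-2/\kappa}$. Apply Theorem 1 with exponent $\min\{\kappa/4,\,1/(4C_0)\}$. The width is at most $N^2+1\le C\varepsilon^{-\kappa}$. The error (16) is at most $C\varepsilon^{3/2}\le\varepsilon$. The failure probability is at most $C\varepsilon^2+Ce^{-cn}\le\varepsilon$. The skeleton does not depend on the task, so the ticket is universal.

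**(b)** Work also on the event of Lemma 9. Fix a task, and let $\mu$ be the measures that the wide network generates on it. Take $\mathcal G=[n]$, and let $V$ be spanned by the coefficients of the polynomials in Lemma 9(c). Then (4) holds for this $\mu$ with $N\le\log^C(n/\tau)$. With $\tau=(\varepsilon/n)^2$, the bound (16) is at most $\min\{\varepsilon,A^{-2}\}$ for large $n$. ∎

## D Information-theoretic lower bound

In this appendix constants depend only on $d$. We first record a quantitative form of the identity theorem.

**Lemma 10.** *Fix $q$ and $r\in(0,1]$. Let $\Phi$ be holomorphic on the polydisk of radius $r$ in $\mathbb C^q$, with $|\Phi|\le M$ and $M\ge1$. If a Taylor coefficient of order $j\ge1$ has modulus $\omega$, then*

$$\|\Phi\|_{L^2([0,r]^q)}\ge\big(\omega/(C^jM)\big)^C,\qquad C=C(q,r).$$

*Proof.* We may assume $M=1$ and $\omega>0$. Expansion in Legendre polynomials gives $C_1\ge1$ with the following property: each coefficient of a polynomial of degree at most $D$, with $D\ge1$, is at most $C_1^D$ times its $L^2([0,1]^q)$ norm.

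Put $r'=r/(4C_1)$. By Cauchy's inequality along complex lines, the degree-$D$ Taylor remainder is at most $(4C_1)^{-D}$ on $[0,r']^q$. Hence, for $D\ge j$,

$$\omega\,r'^{\,j}\le C_1^D\,r'^{-q/2}\,\|\Phi\|_{L^2([0,r]^q)}+4^{-D}.$$

Take the least $D\ge j$ with $4^{-D}\le\omega r'^{\,j}/2$. ∎

**Proof of Theorem 4.** Let $k$ be a large integer, to be chosen later, and put $P=k^d$. List the grid $\{0,1/k,\dots,(k-1)/k\}^d$ as $x_0,\dots,x_{P-1}$. Let $j=\lfloor(P-1)/2\rfloor$ and $N=\binom{P-1}j\ge2^{P-1}/P$.

For each $j$-element set $E\subseteq\{1,\dots,P-1\}$, define a task. Its first batch is $\{x_l:l\in E\}$ and its loss is $-f$. The learning rate is one for $b^{(2)}$ and zero for all other parameters. After one step,

$$f_1(x_0)=\frac1n\sum_iF_E(a_i,z_i),\qquad F_E(a,z)=a\tanh\Big(z_0+\frac aj\sum_{l\in E}\tanh'(z_l)\Big),$$

where $z_i=(z_i^{(2)}(x_l))_l$ is evaluated at initialization. Given the first layer, the vectors $Y_i=(F_E(a_i,z_i))_E\in\mathbb R^N$ are i.i.d. Moreover $z_i\sim N(0,\Sigma)$, where $\Sigma=\Gamma+\mathbf 1\mathbf 1^\top$ and $\Gamma_{ll'}=\langle h^{(1)}(x_l),h^{(1)}(x_{l'})\rangle$.

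**Step 1: the Gaussian field is nondegenerate.** For a unit vector $(c_l)$, let $\Phi(u,b)=\sum_lc_l\tanh(u\cdot x_l+b)$. The Lagrange polynomials of the grid have absolute coefficient sums at most $(2k)^{dk}$. So some $\alpha\in\{0,\dots,k-1\}^d$ has $|\sum_lc_lx_l^\alpha|\ge k^{-Ck}$.

Choose $e\in\{0,1\}$ so that $|\alpha|+e$ is odd. The odd derivatives of tanh at zero are nonzero integers. Hence the coefficient of $u^\alpha b^e$ in $\Phi$ has modulus at least $k^{-Ck}$. Lemma 10 with $r=1/(d+1)$ gives $\mathbb E\Gamma\succeq2\lambda I$, where $\lambda=k^{-Ck}$.

Since $\mathbb E\|\Gamma-\mathbb E\Gamma\|_F^2\le P^2/n$, except with probability $P^2/(n\lambda^2)$ we have

$$\lambda I\preceq\Sigma\preceq2PI .$$

From now on, condition on such a first layer.

**Step 2: the $N$ statistics are nondegenerate.** Fix a unit vector $(c_E)$ and write $z=\sqrt\lambda\,\zeta$. On $[0,1]^{P+1}$, the density of $(a,\zeta)$ is at least $\lambda^{CP}$. Put

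$$s_l=\tanh'(z_l),\qquad Q=\sum_Ec_E\Big(\sum_{l\in E}s_l\Big)^j .$$

For fixed $\zeta_1,\dots,\zeta_{P-1}$, regard $c\cdot(Y-\mathbb EY)$ as a function of $(a,\zeta_0)$. It is holomorphic and bounded by $C\sqrt N$ on the polydisk of radius $1/2$. Choose $e\in\{0,1\}$ with $j+e$ odd. The coefficient of $a^{j+1}\zeta_0^e$ is

$$\frac{\lambda^{e/2}\tanh^{(j+e)}(0)}{j!\,j^j}\,Q .$$

By Lemma 10, the $L^2$ norm of this function on $[0,1/2]^2$ is at least $(\lambda^{CP}|Q|)^C$.

Some $E$ has $|c_E|\ge N^{-1/2}$. The polynomial $Q$ has degree $j$ in $s$, so its mixed difference in the $j$ variables indexed by $E$ equals $j!\,c_E\prod_{l\in E}(s_l-s_l')$. Take all $\zeta_l,\zeta_l'$ independent and uniform on $[0,1]$. Each of the $2^j$ terms of the difference is distributed as $Q$, and each $|s_l-s_l'|$ has mean at least $\lambda/C$. Thus the uniform average of $|Q|$ is at least $\lambda^{CP}$.

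Jensen's inequality and the density bound now give

$$\operatorname{Cov}(Y)\succeq\rho^2I,\qquad\rho=\exp(-Ck^{d+1}\log k).$$

Enlarge $C$ so that $\rho\le\min\{1/N,\lambda/P\}$. Choose the largest $k$ with $\rho^{-8}\le n$. Then $P\asymp(\log n/\log\log n)^{d/(d+1)}$, and the exceptional probability in Step 1 tends to zero.

**Step 3: the outputs contain $N$ random bits.** Generate each $Y_i$ by choosing one of two independent copies $Y_i^0,Y_i^1$ with a fair bit. Since $|Y|\le\sqrt N|a|$, the Paley–Zygmund inequality gives, for every unit vector $c$,

$$\mathbb P\big(|c\cdot(Y_i^0-Y_i^1)|\ge\rho\big)\ge\rho^4/(48N^2).$$

Scan the indices in order. Select $i$ if $Y_i^0-Y_i^1$ is at distance at least $\rho$ from the span of the differences already selected. The expected time to select $N$ indices is at most $48\rho^{-7}=o(n)$, so the selection succeeds with probability $1-o(1)$.

Condition on all the copies and on the unselected bits. The output vector $n^{-1}\sum_iY_i$ then has $2^N$ equally likely values. By considering the last selected bit at which two of them differ, we see that their sup-norm distance is at least $\rho/(n\sqrt N)>4n^{-2}$.

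**Step 4: narrow networks have few behaviors.** We use the Karpinski–Macintyre bound (Anthony and Bartlett, 1999, Theorem 8.14). It states that a class of predicates with $p$ real parameters, computable by $t$ arithmetic operations, exponentials and comparisons, has VC dimension $O(t^2p^2)$.

Put $\varepsilon=n^{-2}$. For a weighted network of width at most $m$, consider the predicate that its output at $x_0$ after task $E$ exceeds a given threshold. It has $p\le Cm^2$ parameters, including $\pi$, and needs $t\le CPm^2$ operations. Record its value for every $E$ and every threshold in $\varepsilon\mathbb Z\cap[-3,3]$. By the Sauer–Shelah lemma, at most $\exp((Pm)^C\log n)$ patterns occur.

With probability $1-o(1)$, all outputs of the wide network lie in $[-2,2]$, since they are bounded by $n^{-1}\sum_i|a_i|$. If two such output vectors have $\varepsilon$-tickets with the same pattern, they are within $3\varepsilon$ of each other. So each pattern serves at most one of the $2^N$ values in Step 3. The probability that a universal ticket of width at most $m$ exists is therefore at most

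$$o(1)+2^{-N}\exp\big((Pm)^C\log n\big).$$

We have $N\ge2^{P-1}/P$ and $\log n\le P^3$. The bound thus tends to zero for $m=e^{cP}$ with $c$ sufficiently small. ∎
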